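\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,a4wide,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\txi}{\widetilde{\xi}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\probe}{\textup{\texttt{Probe}}}
\newcommand{\search}{\textup{\texttt{Search}}}
\newcommand{\isolate}{\textup{\texttt{Isolate}}}
\newcommand{\peel}{\textup{\texttt{Peel}}}

\begin{document}

\title{Learning Location Mixtures under Arbitrary Heavy-Tailed Noise via Adaptive Super-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
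We consider recovering the centers of a mixture of $k$ translates of a noise distribution on $\R^d$, given samples of the mixture and of the noise. In high dimensions, known algorithms for separation well below $\sqrt{k}$ need higher moments, independent coordinates, or a slowly decaying characteristic function. We show that none of these is necessary. Suppose the mixing weights and the target accuracy are at least $1/\poly(k)$. For \emph{every} noise distribution, separation $\cO(R\log^4k)$ suffices to learn the mixture in time $\poly(d)\,k^{\cO(\log^2k)}$, where $R$ is a quantile of the one-dimensional projections of the symmetrized noise. If $R$ also controls a moment of some fixed positive order, as for bounded covariance or spherical Cauchy noise, then separation $\cO(Rk^\gamma)$ suffices in \emph{polynomial} time, for every fixed $\gamma>0$. The centers may be arbitrarily far apart, and the results hold even when the samples cannot be clustered. Both follow from a new super-resolution algorithm. It recovers $k$ positive, $\Delta$-separated point sources from Fourier measurements of quasi-polynomial precision, at frequencies of Euclidean norm $\mathrm{polylog}/\Delta$, where earlier algorithms need norm $\sqrt d/\Delta$ or more. We also prove that this is impossible without adaptive measurements, without positivity, or without a polylogarithmic factor.
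\end{abstract}

\section{Introduction}

This paper is about learning high-dimensional mixtures whose components have heavy tails. We observe independent copies of
\begin{equation}\label{eq:model}
X=\mu_I+\xi,\qquad \Prob(I=i)=w_i,\quad i\in[k],
\end{equation}
where the centers $\mu_1,\dots,\mu_k\in\R^d$ and the weights $w_i$ are unknown, and the noise $\xi$ is independent of the label $I$. As in \cite{LL22}, we can also draw samples of $\xi$ alone. The task is to estimate the centers and weights. The central question is how small the separation $\Delta=\min_{i\ne j}\|\mu_i-\mu_j\|$ can be, relative to the scale of the noise in a single direction. For Gaussian noise, a long sequence of works has brought this ratio from a power of $d$ down to a power of $\log k$. For general noise it has remained near $\sqrt{\min\{d,k\}}$. There is a reason for this barrier: if only the covariance of the noise is bounded, the labels cannot be recovered below separation of order $\sqrt k$ (see Appendix~\ref{app:assumptions}). We show that the centers can nevertheless be recovered.

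\begin{table}[t]
\centering
\caption{Learning mixtures in high dimensions, with weights of order $1/k$ and, for our results, accuracy $1/\poly(k)$. Separation is in units of the one-dimensional scale of the noise, and $\gamma,c>0$ are arbitrary constants. ``Access'' indicates whether the noise distribution must be known or sampled.}
\label{tab:comp}
\medskip
\footnotesize
\begin{tabular}{llccc}
\toprule
Work & Noise & Access & Separation & Time\\
\midrule
\cite{HL18,KSS18} & certifiably bounded high moments & no & $k^\gamma$ & polynomial\\
\cite{LL22} & Poincar\'e, all distances $\le\poly(\Delta)$ & yes & $\log^{1+c}k$ & polynomial\\
\cite{KKLZ26} & slow Fourier decay & yes & $1/\poly(k)$ & polynomial\\
\cite{DKLP25} & bounded covariance & no & $\sqrt k$ & polynomial\\
\cite{HK15} with \eqref{eq:deconv} & arbitrary & yes & $\sqrt{d\log k}$ & polynomial\\
\midrule
Theorem~\ref{thm:arbitrary} & arbitrary & yes & $\log^4k$ & $\poly(d)\,k^{\cO(\log^2k)}$\\
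Theorem~\ref{thm:moment} & one moment of any order $\alpha>0$ & yes & $k^\gamma$ & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review} The algorithmic study of separated Gaussian mixtures began with \cite{Das99}. Spectral methods reach separation about $k^{1/4}$ \cite{VW04}, and the threshold for polynomial sample complexity is $\Theta(\sqrt{\log k})$ \cite{RV17}. Higher moments give separation $k^\gamma$ in polynomial time and polylogarithmic separation in quasi-polynomial time \cite{DKS18,HL18,KSS18}, and this approach covers all sub-Gaussian components \cite{DHPT25}. Li and Liu \cite{LL22} obtain polynomial time at polylogarithmic separation for Gaussians. They also treat translates of a Poincar\'e distribution that can be sampled, if the largest distance between centers is polynomial in the smallest. Diakonikolas and Kane \cite{DK25} reach the optimal Gaussian separation when all distances are comparable.

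The question of going beyond sub-Gaussian components is raised in \cite{DHPT25} and pursued in \cite{KKLZ26}. Under bounded covariance, separation of order $\sqrt k$ suffices for clustering \cite{DKLP25}. The works \cite{DHKS05,CR08} allow infinite variance, but need independent coordinates and separation polynomial in $k$. The works closest to ours are \cite{QGRDZ22,KKLZ26}, which divide by the characteristic function of the noise and then solve a sparse Fourier problem. The algorithm of \cite{QGRDZ22} is exponential in $d$. That of \cite{KKLZ26} is polynomial and needs essentially no separation, but it uses frequencies of norm $d^{5/2}\log k/\Delta$, so the characteristic function must stay large far from the origin.

Recovering point sources from low frequencies is known as super-resolution \cite{Don92,CF14}. In one dimension the critical frequency is of order $1/\Delta$ \cite{Moi15}. In $d$ dimensions, Huang and Kakade \cite{HK15} use random frequencies whose coordinates have size about $\sqrt{\log k}/\Delta$, and whose Euclidean norm is therefore about $\sqrt{d\log k}/\Delta$. It is the Euclidean norm that matters for \eqref{eq:model}. Projecting onto the span of the centers only replaces $d$ by $k$.

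\paragraph{Contributions} Our results are compared with earlier ones in Table~\ref{tab:comp}. First, we solve super-resolution of positive sources with frequencies of norm $\mathrm{polylog}/\Delta$, at quasi-polynomial cost in time and precision (Theorem~\ref{thm:peel} and Corollary~\ref{cor:sr}). Second, we deduce that \eqref{eq:model} can be learned at polylogarithmic separation in quasi-polynomial time for every noise distribution (Theorem~\ref{thm:arbitrary}). Third, we obtain polynomial time at separation $k^\gamma$ as soon as the noise has a moment of some positive order (Theorem~\ref{thm:moment}). To our knowledge, this was open even for noise with bounded covariance. Finally, we prove that adaptivity, positivity and a polylogarithmic factor are all needed in the super-resolution result (Theorem~\ref{thm:lower}).

\paragraph{Technical challenges and novelty} A random direction shrinks distances by a factor $\sqrt d$, so useful frequencies have to be learned from the data. Moreover, each filter applied to the sources uses up part of the available frequency range. We can afford far fewer filters than there are sources, and so cannot remove sources one at a time. We address these difficulties with a search in which many cuts are replaced by a few random cuts inside a learned subspace, and with a mask that erases all known sources at once and keeps errors from accumulating.

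Several ingredients have precedents. Isolating a point by repeatedly passing to a smaller part is the partial identification idea of \cite{WY16}, and related adaptive filters appear in \cite{KVZ19}. Reweighting by products of random linear forms comes from \cite{BKS15}. Differences of samples and recursion on slabs are used in \cite{LL22}, and our determinant argument follows the construction of barycentric spanners \cite{AK08}. Symmetrization is classical \cite{Fel71}; it was combined with bounded nonlinearities in \cite{ABJK25} to avoid moment conditions in stochastic optimization.

\paragraph{Paper organization} Section~\ref{sec:methods} describes the algorithms and Section~\ref{sec:main} states their guarantees. Section~\ref{sec:insight} explains the argument and its limits, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean and operator norms, $B(c,D)$ for a closed ball, and $\bar z=z/\|z\|$. For a finitely supported measure $\nu$, its total mass is $|\nu|$, its weight at $x$ is $\nu(x)$, and its Fourier transform is $\widehat\nu(t)=\int e^{\im\ip tx}d\nu(x)$. The measure with weights $W(x)\nu(x)$ is $W\nu$. Constants in $\cO(\cdot)$ and $\poly(\cdot)$ are absolute unless stated otherwise. Running times count operations on real numbers, including the drawing of samples.

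\section{Proposed Methods}\label{sec:methods}

The algorithms access a measure $\nu$ through a \emph{$(T,\zeta)$-oracle}. Given $t$ with $\|t\|\le T$, such an oracle returns a number within $\zeta$ of $\widehat\nu(t)$. The errors may be adversarial. We call $T$ the bandwidth. For the mixture \eqref{eq:model} we take $\nu=\sum_iw_i\delta_{\mu_i}$. Let $\xi'$ be an independent noise sample and let $\txi=\xi-\xi'$ be the symmetrized noise. Since $X-\xi'=\mu_I+\txi$, we have
\begin{equation}\label{eq:deconv}
\widehat\nu(t)=\frac{\E\,e^{\im\ip t{X-\xi'}}}{\E\cos\ip t{\txi}}
\end{equation}
whenever the denominator is nonzero. Both expectations are of bounded functions, so they can be estimated whatever the tails are.

A \emph{$(\tau,A)$-filter} is a real function $W(x)=\E[c\,e^{\im\ip tx}]$, where $(c,t)$ is a random pair that we can sample, with $|c|\le A$ and $\|t\|\le\tau$. An oracle for $\nu$ yields one for $W\nu$ with bandwidth reduced by $\tau$. Most of our filters are built from the \emph{window}
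\[
\psi_{h,n}(u)=\Big(\frac{\sin(2u/h)}{2u/h}\Big)^{2n}.
\]
It takes values in $[0,1]$, equals $1$ at $0$, and is at most $4^{-n}$ for $|u|\ge h$. It is the characteristic function of a sum of $2n$ independent uniform variables on $[-2/h,2/h]$. Hence $x\mapsto\psi_{h,n}(\ip gx-a)$ is a $(4n/h,1)$-filter for every unit vector $g$ and every $a\in\R$.

The three procedures below depend on an integer $q$, which trades time against separation, and on $b=\lfloor k^{1/q}\rfloor+1$. The parameters $\delta,\kappa,\eta,r,\rho$ are fixed in Subsection~\ref{subsec:setup}.

\subsection{\probe}

Given an oracle for a probability measure $p$, this procedure finds either an atom or a direction that separates two atoms. Let $Y,Y'$ be independent with law $p$, and let $Z=Y-Y'$, whose characteristic function is $|\widehat p|^2$. The procedure first estimates $\E\|Z\|^2$. If the estimate is at most $\delta^2/4$, it returns an estimate of $\E Y$.

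Otherwise it draws \emph{hints}. A hint is a tuple of $q$ random unit vectors $u_1,\dots,u_q$. These will be either uniformly random, or normalized differences of mixture samples. For each hint the procedure estimates the matrix
\begin{equation}\label{eq:B}
\Sigma=\E\Big[H(Z)\Big(ZZ^\top-\frac{r^2}4I_d\Big)\Big],\qquad H(z)=\prod_{l=1}^q\ip{u_l}z^2 .
\end{equation}
If some estimate has an eigenvalue of at least $\kappa$, it returns a corresponding unit eigenvector. If none does, it fails.

\subsection{\isolate}

This procedure finds one atom of a probability measure $p$ supported in $B(0,N)$. For a nonzero subspace $U$, draw independent uniform unit vectors $g_1,\dots,g_{20q}\in U$. The resulting \emph{family of localizers} consists of the filters
\begin{equation}\label{eq:localizer}
W_a(x)=\prod_{j=1}^{20q}\psi_{h,n}(\ip{g_j}x-a_j),\qquad a\in\{-N,\dots,N\}^{20q},
\end{equation}
with $h=\rho/(8b^2)$ and $n=\lceil\log_2(1/\eta)/(10q)\rceil$. For $U=\{0\}$ the family is $\{1\}$. The procedure \isolate{} runs $\search(1,0)$, given in Algorithm~\ref{alg:search}, until a point is output, and at most $\lceil3\log_2N\rceil$ times.

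\begin{algorithm}[t]
\caption{$\search(V,j)$, for a filter $V$ and a depth $j$}
\label{alg:search}
\begin{algorithmic}[1]
\STATE $U\leftarrow\{0\}$;
\FOR{$l=1,\dots,b^2$}
\STATE Draw a family of localizers for $U$, and pick the member $W$ with the largest estimate of $|WVp|$. If this estimate is below $\eta$, end this call;
\STATE Run \probe{} on $WVp/|WVp|$. If it returns a point, output the point and end all calls. If it fails, end this call;
\STATE Otherwise it returns a direction $v$. Set $U\leftarrow U+\mathrm{span}(v)$;
\ENDFOR
\STATE If $j<q-1$, draw a family of localizers for $U$ and call $\search(WV,j+1)$ for each member $W$.
\end{algorithmic}
\end{algorithm}

\subsection{\peel}

This procedure finds all heavy atoms of $\nu$. It keeps a list $S$ of estimates, which is initially empty. Lemma~\ref{lm:interp} provides filters $L_y$, $y\in S$, that equal $1$ at $y$ and $0$ on the rest of $S$. From them we form the \emph{mask}
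\begin{equation}\label{eq:mask}
M_S(x)=(k+1)\bigg[\Big(1-\sum_{y\in S}L_y(x)\Big)^2+\sum_{y\in S}L_y(x)^2\,G(x-y)\bigg],\qquad G(z)=\sum_{j=1}^d\frac{\sin^2(s_0z_j)}{s_0^2}.
\end{equation}
Here $s_0=1/(n_0N^2)$, and $n_0=\cO(q)$ is an integer fixed in the proof of Theorem~\ref{thm:peel}. If the estimated mass of $M_S^{n_0}\nu$ is below $1/(2N)$, then \peel{} returns $S$. Otherwise it runs \isolate{} on the normalized measure, adds the output to $S$, and repeats. It also stops if \isolate{} outputs nothing or if $|S|=k$.

\section{Main Results}\label{sec:main}

Subsection~\ref{subsec:prelim} lists the assumptions and Subsection~\ref{subsec:setup} states the guarantees of the subroutines. Subsections~\ref{subsec:sr} and~\ref{subsec:mix} give the results for super-resolution and for mixtures.

\subsection{Preliminaries}\label{subsec:prelim}

The first three assumptions concern the mixture. Their parameters are known to the algorithm.

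\begin{assumption}\label{as:mix}
In \eqref{eq:model} we have $k\ge2$, $w_i\ge w$ for all $i$, and $\|\mu_i-\mu_j\|\ge\Delta$ for all $i\ne j$. Independent samples of $X$ and of $\xi$ are available.
\end{assumption}

\begin{assumption}\label{as:quantile}
For every unit vector $u$, we have $\Prob(|\ip u{\txi}|>R)\le1/4$.
\end{assumption}

\begin{remark}
Every distribution on $\R^d$ satisfies Assumption~\ref{as:quantile} for some $R>0$, so it only fixes a unit of length. The noise may be skewed or discrete, and its coordinates may be dependent.
\end{remark}

\begin{remark}\label{rem:access}
Some information about the noise is necessary. Without it, the centers are not identifiable even at separation $R\sqrt k/2$; see Appendix~\ref{app:assumptions}.
\end{remark}

For polynomial running time we use a stronger condition.

\begin{assumption}\label{as:moment}
For some $\alpha\in(0,1]$ and every unit vector $u$, we have $\E|\ip u{\txi}|^\alpha\le R^\alpha/4$.
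\end{assumption}

\begin{remark}
Assumption~\ref{as:moment} implies Assumption~\ref{as:quantile} by Markov's inequality. If $\mathrm{Cov}(\xi)\preceq\sigma^2I_d$, it holds with $\alpha=1$ and $R=6\sigma$. For the standard spherical Cauchy law, it holds with $\alpha=1/2$ and $R=\cO(1)$ in every dimension.
\end{remark}

The next two assumptions concern super-resolution, with the bandwidth normalized to $1$. Throughout, $C$ is a sufficiently large absolute constant.

\begin{assumption}\label{as:sr}
The integers $k,N,q$ satisfy $k\ge2$, $N\ge\max\{16,k,d\}$ and $1\le q\le2\lceil\log_2k\rceil$. The measure $\nu$ is nonnegative, has mass at most $1$, and has at most $k$ atoms, all in $B(0,N)$. For some $\lambda>1$, the atoms are at pairwise distance at least
\begin{equation}\label{eq:sep}
\Delta\ge C\lambda\,b^2q^3\log N .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:hint}
Independent hints with the following property can be drawn. For each fixed difference $z$ of two distinct atoms, with probability at least $N^{-5q}$, the polynomial $H$ in \eqref{eq:B} satisfies
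\begin{equation}\label{eq:hint}
H(\bar z)\ge N^{-2q}\qquad\text{and}\qquad H(\bar y)\le H(\bar z)/k^2,
\end{equation}
the latter for all differences $y$ of distinct atoms with $|\ip{\bar y}{\bar z}|\le1/\lambda$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:hint} does not appear in the final results. It is verified in Lemmas~\ref{lm:gauss} and~\ref{lm:sample}.
\end{remark}

\subsection{Analysis Setup}\label{subsec:setup}

Note that $b^q>k$ and $2\le b\le2k^{1/q}$. The first lemma says that a known separated set can be interpolated at low bandwidth in any dimension.

\begin{lemma}\label{lm:interp}
Let $k,N,q$ be as in Assumption~\ref{as:sr}, and let $S\subset\R^d$ consist of at most $k$ points at pairwise distance at least $\Delta/2$. In time $\poly(d,k)$ one can construct $(\tau_L,Q)$-filters $L_y$, $y\in S$, with $L_y(y')=\mathbf 1\{y=y'\}$ for $y'\in S$. Here $\tau_L=\cO(bq^2\log k/\Delta)$ and $Q=N^{c_1q}$, for an absolute constant $c_1>0$.
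\end{lemma}

We now fix the parameters:
\begin{equation}\label{eq:params}
\begin{gathered}
\delta=N^{-(2c_1+6)q},\qquad \kappa=\frac{\delta^2}{16N^{2q+2}},\qquad \theta=\frac{\kappa}{2k^2(2N)^{2q+2}},\\
\eta=\frac12\Big(\frac\theta{8k}\Big)^q,\qquad r=\frac\Delta\lambda,\qquad \rho=\frac r{18}.
\end{gathered}
\end{equation}
Thus $\delta,\kappa,\theta$ are $N^{-\cO(q)}$ and $\eta$ is $N^{-\cO(q^2)}$. None of the implied constants here or in the next three lemmas depends on the constant $C$ in \eqref{eq:sep}, which is chosen last. In these lemmas Assumptions~\ref{as:sr} and~\ref{as:hint} hold, and $p$ is a probability measure on a subset of the atoms of $\nu$. Its weights may be arbitrarily small.

\begin{lemma}\label{lm:probe}
There is $\zeta_0=N^{-\cO(q^2)}$ such that \probe, given a $(1/4,\zeta_0)$-oracle for $p$ and $\lceil8N^{5q}\log k\rceil$ hints, runs in time $N^{\cO(q)}$ and fails with probability at most $k^{-8}$. If it returns a point, the point is within $\delta$ of an atom of $p$. If it returns a direction $v$, there are atoms $x,y$ with $p(x),p(y)\ge\theta$ and $|\ip v{x-y}|>r/2$.
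\end{lemma}

Let $\Pi_U$ be the orthogonal projection onto $U$. We call a family of localizers for $U$ \emph{valid} if, for every member $W$, any two atoms with $W(x),W(y)>\eta$ satisfy $\|\Pi_U(x-y)\|<\rho$.

\begin{lemma}\label{lm:localizer}
Let $\dim U\le b^2$. Every localizer is a $(1/(4q),1)$-filter with values in $[0,1]$. For every atom $x$, some member of the family has $W(x)\ge1/2$. The family is valid with probability at least $1-k^{-8}$.
\end{lemma}

\begin{lemma}\label{lm:isolate}
There is $\zeta_1=N^{-\cO(q^2)}$ such that \isolate, given a $(1/2,\zeta_1)$-oracle for $p$, runs in time $N^{\cO(q^2)}$ and outputs a point within $\delta$ of an atom of $p$ with probability at least $1-2N^{-3}$.
\end{lemma}

\subsection{Guarantees for Super-Resolution}\label{subsec:sr}

The following theorem is the basis of all our upper bounds.

\begin{theorem}\label{thm:peel}
Let Assumptions~\ref{as:sr} and~\ref{as:hint} hold. There is $\zeta=N^{-\cO(q^2)}$ such that \peel, given a $(1,\zeta)$-oracle for $\nu$, runs in time $N^{\cO(q^2)}$. With probability at least $1-1/N$, the points it returns are within $\delta$ of distinct atoms, and these atoms include all those of weight at least $1/N$.
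\end{theorem}

For the largest value of $q$, hints require no data.

\begin{lemma}\label{lm:gauss}
Let Assumption~\ref{as:sr} hold with $q=2\lceil\log_2k\rceil$ and $\lambda=5$. Then independent uniform unit vectors satisfy Assumption~\ref{as:hint}.
\end{lemma}

For this $q$ we have $b=2$, which gives a result that uses the oracle alone.

\begin{corollary}\label{cor:sr}
Let $k\ge2$ and $N\ge\max\{16,k,d\}$ be integers. Let $\nu$ be a probability measure with at most $k$ atoms in $B(0,N)$, at pairwise distance at least $C\log^3k\log N$. Given a $(1,N^{-\cO(\log^2k)})$-oracle, all atoms of weight at least $1/N$ can be located to within $1/N$ in time $N^{\cO(\log^2k)}$, with probability at least $1-1/N$.
\end{corollary}

The next theorem shows which features of Corollary~\ref{cor:sr} cannot be removed.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ be even, $1\le n\le d$, $k=(m+1)^n$ and $\Delta>0$. There are probability measures $\nu,\nu'$ with $k$ and $k-1$ atoms respectively, both $\Delta$-separated and with weights at least $k^{-2}$, for which the following hold.
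\begin{enumerate}
\item If $\Delta\le\sqrt n$, then $|\widehat\nu-\widehat{\nu'}|\le2^{-mn}$ on $B(0,1)$.
\item Let $n=1$, fix $J$ lines through the origin, and apply the same uniformly random orthogonal map to $\nu$ and $\nu'$. With probability at least $1-2Je^{-d/(2\Delta^2)}$, we have $|\widehat\nu-\widehat{\nu'}|\le2^{1-k}$ at all points of $B(0,1)$ on these lines.
\end{enumerate}
Moreover, for $n=1$ there is a random signed measure with $k$ atoms, $\Delta$-separated and of total variation $1$, such that a $(1,2^{1-k})$-oracle can answer any $J$ adaptive queries with zero, with probability at least $1-2Je^{-d/(2\Delta^2)}$.
\end{theorem}

Take $m\approx\log^Ak$ in the first part, for any constant $A$. It follows that precision $2^{-\log^Ak}$ requires separation of order at least $\sqrt{\log k/(A\log\log k)}$. By the second part, a method that chooses $J$ directions in advance needs separation of order $\sqrt{d/\log J}$, unless its measurements are exponentially precise. By the last statement, the same is true of every method once the weights may have both signs.

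\subsection{Guarantees for Heavy-Tailed Mixtures}\label{subsec:mix}

For $\epsilon\in(0,1)$, we say that an algorithm \emph{$\epsilon$-learns} the mixture if, with probability at least $1-\epsilon$, its estimates satisfy $\|\widetilde\mu_i-\mu_i\|\le\epsilon R$ and $|\widetilde w_i-w_i|\le\epsilon$ for all $i$, after relabeling. Our first result makes no assumption on the tails.

\begin{theorem}\label{thm:arbitrary}
Let Assumptions~\ref{as:mix} and~\ref{as:quantile} hold, with
\[
\Delta\ge CR\,\log^3k\,\log\frac1{w\epsilon}.
\]
Then the mixture can be $\epsilon$-learned with time and sample complexity $\poly(d)\,(w\epsilon)^{-\cO(\log^2k)}$.
\end{theorem}

Under Assumption~\ref{as:moment}, the samples themselves are good hints for every $q$.

\begin{lemma}\label{lm:sample}
Let Assumptions~\ref{as:mix} and~\ref{as:moment} hold with $R=1/2$. Let $\nu$ be a measure whose atoms are a translate of a subset of the centers, and let it satisfy Assumption~\ref{as:sr} with $N\ge1/w$ and $\lambda=(2k^{4/q})^{1/\alpha}$. Then the normalized differences of $q$ independent pairs of mixture samples satisfy Assumption~\ref{as:hint}.
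\end{lemma}

\begin{theorem}\label{thm:moment}
Let Assumptions~\ref{as:mix} and~\ref{as:moment} hold, and let $q\ge1$ be an integer with
\[
\Delta\ge C\,2^{1/\alpha}R\,k^{6/(\alpha q)}q^3\log\frac1{w\epsilon}.
\]
Then the mixture can be $\epsilon$-learned with time and sample complexity $\poly(d)\,(w\epsilon)^{-\cO(q^2)}$.
\end{theorem}

The choice $q=\lceil6/(\alpha\gamma)\rceil$ gives polynomial time.

\begin{corollary}\label{cor:poly}
Fix $\alpha\in(0,1]$ and $\gamma>0$, and let Assumptions~\ref{as:mix} and~\ref{as:moment} hold. There is a constant $C_{\alpha,\gamma}$ such that, if $\Delta\ge C_{\alpha,\gamma}Rk^\gamma\log(1/(w\epsilon))$, the mixture can be $\epsilon$-learned in time polynomial in $d$, $1/w$ and $1/\epsilon$.
\end{corollary}

\section{Insights and Discussion}\label{sec:insight}

\paragraph{Proof sketch of Theorem~\ref{thm:peel}} Consider a pair of atoms that maximizes $p(x)p(y)\|x-y\|^{2q}$. For a good hint, reweighting the law of $Z$ by $H$ moves at least half of its mass to differences correlated with $x-y$. The matrix \eqref{eq:B} then has a positive eigenvalue, whose eigenvector separates two atoms by $\Delta/(2\lambda)$. A random direction would only separate them by about $\|x-y\|/\sqrt d$. Positivity is used here, since it prevents cancellation. Polynomials of degree $\cO(q)$ are obtained by finite differences near the origin, so they cost precision but almost no bandwidth.

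After $b^2$ such directions have been collected, their span contains $b$ well separated projections of atoms of non-negligible weight. These have disjoint neighborhoods, so one neighborhood contains at most a $1/b$ fraction of the surviving atoms. The search therefore ends within $q$ rounds. Each round reduces the mass by a factor $N^{-\cO(q)}$, so discarded atoms must be suppressed to $N^{-\cO(q^2)}$. One localizer achieves this with bandwidth $\cO(\lambda b^2q^2\log N/\Delta)$, and $q$ of them give \eqref{eq:sep}.

Subtracting each atom as it is found could multiply the error at each of the $k$ steps. The mask avoids this. It is at most $\delta$ at the atoms already found and at least $1$ at all the others, although we do not know where those are. After raising it to a power $\cO(q)$, the found atoms contribute less than the oracle error that \isolate{} tolerates. Every new atom is thus found with the same accuracy $\delta$.

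\paragraph{Discussion and comparison with the state of the art} Given noise samples, the qualitative tradeoff that \cite{DKS18,HL18,KSS18} obtain from high moments holds under a single fractional moment. Its quasi-polynomial end holds under no moment condition at all. Unlike \cite{LL22}, we need neither a Poincar\'e inequality nor a bound on the largest distance. Unlike \cite{KKLZ26}, we use the characteristic function of the noise only on $B(0,1/R)$, so it may vanish elsewhere. Spherical Cauchy noise, which has no mean and an exponentially decaying characteristic function, is outside the assumptions of all these works and is covered by Corollary~\ref{cor:poly}.

Within their own noise classes, \cite{LL22,KKLZ26} remain faster at small separation. We do not obtain polynomial time at polylogarithmic separation, and we do not claim that the exponent in $\log^4k$ is optimal. The exponents in our running times are large. Finally, $R$ is a scale over all directions. For independent Cauchy coordinates it is of order $\sqrt d$, so our results are not comparable with those of \cite{DHKS05,CR08}, which use a coordinate-wise scale.

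\section{Conclusion}\label{sec:conclusion}

When the noise can be sampled, the separation $\sqrt k$ needed to cluster a heavy-tailed location mixture is not needed to learn it. Polylogarithmic separation suffices in quasi-polynomial time for every noise distribution, and separation $k^\gamma$ suffices in polynomial time under any fractional moment. It remains open whether polynomial time, or even polynomially many samples, suffices at polylogarithmic separation for arbitrary noise.

\appendix

\section{Introduction}

Appendix~\ref{app:assumptions} gives two examples at separation of order $\sqrt k$. Appendix~\ref{app:filters} collects elementary facts about filters and oracles. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:main}.

\section{On Assumptions~\ref{as:mix} and~\ref{as:quantile}}\label{app:assumptions}

Let $I,J$ be independent and uniform on $[k]$, let $a>0$, and let $e_1,e_2,\dots$ be the standard basis. The vector $ae_J$ has covariance at most $(a^2/k)I_d$. By Chebyshev's inequality it satisfies Assumption~\ref{as:quantile} with $R=a\sqrt{8/k}$. The points $ae_i$ have separation $a\sqrt2=R\sqrt k/2$.

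If $X=ae_I+ae_J$, then $I$ and $J$ are exchangeable given $X$. No rule recovers $I$ with probability above $1/2+1/(2k)$, even with the model known. If instead $X=ae_I+ae_{k+J}$, either summand can be regarded as the noise. The two resulting sets of centers are not translates of each other, which proves Remark~\ref{rem:access}.

\section{On filters and oracles}\label{app:filters}

Estimates of real quantities are always replaced by their real parts, and estimates of symmetric matrices are taken symmetric.

\begin{lemma}\label{lm:basic}
Let $p$ be a nonnegative measure.
\begin{enumerate}
\item A $(\tau,A)$-filter is bounded by $A$ and is $A\tau$-Lipschitz. If each $W_j$ is a $(\tau_j,A_j)$-filter and $a_j\in\R$, then $\prod_jW_j$ is a $(\sum_j\tau_j,\prod_jA_j)$-filter and $\sum_ja_jW_j$ is a $(\max_j\tau_j,\sum_j|a_j|A_j)$-filter.
\item Let $|p|\le1$ and let $W$ be a $(\tau,A)$-filter. A call to a $(T-\tau,2A\zeta)$-oracle for $Wp$ can be simulated, with failure probability $\beta$, by $\cO(\zeta^{-2}\log(2/\beta))$ calls to a $(T,\zeta)$-oracle for $p$.
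\item Let $|p|>0$. If $F$ and $M>0$ are within $e$ of $\widehat p(t)$ and $|p|$ respectively, then $F/M$ is within $2e/M$ of $\widehat p(t)/|p|$.
\item Let $|p|\le1$, let $p$ be supported in $B(0,D)$, let $u_1,\dots,u_j$ be unit vectors, and let $0<s\le T/j$. Then $2^j$ calls to a $(T,\zeta)$-oracle determine $\int\prod_l\ip{u_l}x\,dp(x)$ to within $jD^{j+2}s^2+\zeta s^{-j}$.
\item If $g$ is uniform on the unit sphere of $\R^n$ and $u$ is a unit vector, then $\Prob(|\ip gu|\le s)\le s\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The bounds follow from the definition. For a product, draw the pairs $(c,t)$ independently, multiply the $c$'s and add the $t$'s. For a sum, pick $j$ with probability proportional to $|a_j|A_j$ and rescale $c$.

(2) The transform of $Wp$ at $t_0$ is $\E[c\,\widehat p(t_0+t)]$. By Hoeffding's inequality an empirical average is within $A\zeta$ of it, and the oracle errors add at most $A\zeta$.

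(3) We have $\big|F/M-\widehat p(t)/|p|\big|\le|F-\widehat p(t)|/M+\big||p|-M\big|/M$, since $|\widehat p(t)|\le|p|$.

(4) Replace each $\ip{u_l}x$ by $s^{-1}\sin(s\ip{u_l}x)$. Since $|\sin a/a|\le1$ and $|1-\sin a/a|\le a^2$, the product changes by at most $jD^{j+2}s^2$. The new product is a sum of $2^j$ exponentials, with frequencies of norm at most $js$ and coefficients of modulus $(2s)^{-j}$.

(5) For $n\ge3$ the density of $\ip gu$ is at most $\sqrt{n/(2\pi)}$. For $n=2$ and $s\le1$ the probability is $(2/\pi)\arcsin s\le s$. The case $n=1$ is immediate.
\end{proof}

The cost in part~(2) is logarithmic in $1/\beta$. We therefore always take $\beta$ small enough for a union bound over all simulated calls, which does not affect the stated running times.

\section{Missing proofs}\label{app:proofs}

\subsection{Proofs for the subroutines}

\begin{proof}[Proof of Lemma~\ref{lm:interp}]
Let $\kappa_0=(4k)^{-q}$ and $\eta_0=\kappa_0/2$. Take $h=\Delta/4$ and $n=\cO(q\log k)$ with $4^{-n}\le\eta_0$. For $P\subseteq S$ and $y\in P$, define
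\[
W_{y,P}(x)=\prod_{y'\in P\setminus\{y\}}\psi_{h,n}\bigg(\frac{\ip{y'-y}{x-y}}{\|y'-y\|}\bigg).
\]
Then $W_{y,P}(y)=1$. Distinct points $y,y'\in P$ are at least $2h$ apart, so the projection of any $x$ onto the line through them is at distance at least $h$ from one of them. Hence the sets $\{W_{y,P}>\eta_0\}$, $y\in P$, are disjoint. In particular $W_{y,P}(y')\le\eta_0$ for $y'\in P\setminus\{y\}$.

\emph{Step 1.} We show that for every $a\in\R^S$ one can find a product $V$ of at most $qb$ windows with
\begin{equation}\label{eq:ingham}
\Big|\sum_{x\in S}a_xV(x)\Big|\ge\kappa_0\|a\|_\infty .
\end{equation}
Assume $\|a\|_\infty=1$. Starting from $V_0=1$, we construct filters $V_j$ with values in $[0,1]$ such that
\[
m_j:=\max_{x\in S}|a_x|V_j(x)\ge(4k)^{-j},\qquad \#\{x\in S:V_j(x)>\eta_0\}\le k/b^j .
\]
These conditions are contradictory for $j=q$, because $(4k)^{-q}>\eta_0$ and $b^q>k$. Given $V_j$ with $j<q$, let $P_j=\{x\in S:|a_x|V_j(x)\ge m_j/(4k)\}$.

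If $|P_j|>b$, choose $P\subset P_j$ of size $b$. By disjointness, for some $y\in P$ the set $\{W_{y,P}>\eta_0\}$ contains at most a $1/b$ fraction of the points with $V_j>\eta_0$. Then $V_{j+1}=V_jW_{y,P}$ satisfies both conditions.

If $|P_j|\le b$, let $y$ attain $m_j$ and stop with $V=V_jW_{y,P_j}$. The term $x=y$ in \eqref{eq:ingham} has modulus $m_j$. Every other term has modulus at most $m_j/(4k)$, since $\eta_0\le1/(4k)$. The sum therefore has modulus at least $3m_j/4\ge\kappa_0$. This case must occur for some $j<q$, which proves \eqref{eq:ingham}. The function $V$ is a $(\tau_L,1)$-filter with $\tau_L=16qbn/\Delta$.

\emph{Step 2.} Identify a filter with its vector of values on $S$. Let $\lambda_0=\kappa_0^2/(2k)$, and let $\Gamma$ start as $\lambda_0$ times the identity on $\R^S$. While $\Gamma$ has a unit eigenvector $a$ with eigenvalue below $2\lambda_0$, apply Step~1 to $a$ and add $VV^\top$ to $\Gamma$. Since $\ip aV^2\ge\kappa_0^2/k=2\lambda_0$, we have $V^\top\Gamma^{-1}V\ge1$ before the update. Thus $\det\Gamma$ at least doubles. After $J$ updates the average eigenvalue of $\Gamma$ is at most $\lambda_0+J$, so $2^J\le(1+J/\lambda_0)^k$. The loop therefore ends with $J=\cO(kq\log k)$.

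The matrix $A$ whose columns are the $J$ selected vectors then satisfies $AA^\top\succeq\lambda_0I$. The vector $c=A^\top(AA^\top)^{-1}e_y$ solves $Ac=e_y$ and has $\|c\|_1\le\sqrt{J/\lambda_0}=k^{\cO(q)}$. Let $L_y$ be the combination of the selected filters with coefficients $c$, and apply Lemma~\ref{lm:basic}(1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:probe}]
The oracle for $p$ gives a $(1/4,3\zeta_0)$-oracle for the law of $Z$, which is supported in $B(0,2N)$. Apply Lemma~\ref{lm:basic}(4), choosing first $s=N^{-\cO(q)}$ and then $\zeta_0=N^{-\cO(q^2)}\le1$. We obtain the expectation of any product of at most $2q+2$ unit linear forms in $Y$, or in $Z$, to within $e=\kappa/(4N^2)$. In particular, we estimate $\E\|Z\|^2$ to within $\delta^2/8$ and $\E Y$ to within $\delta/2$.

If a point is returned, then $\E\|Y-\E Y\|^2=\frac12\E\|Z\|^2\le\delta^2/4$. Some atom is then within $\delta/2$ of $\E Y$, and hence within $\delta$ of the output.

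Otherwise $\E\|Z\|^2\ge\delta^2/8$. There are then at least two atoms, so $r\le\Delta\le2N$. Each matrix $\Sigma$ is estimated in operator norm to within $(d+r^2/4)e\le\kappa/2$. Suppose that a direction $v$ is returned. Then $v^\top\Sigma v\ge\kappa/2$, so some pair of atoms satisfies
\[
p(x)p(y)H(x-y)\big(\ip v{x-y}^2-r^2/4\big)\ge\frac\kappa{2k^2}.
\]
This forces $|\ip v{x-y}|>r/2$. Since $H(x-y)\ip v{x-y}^2\le(2N)^{2q+2}$, it also forces $p(x)p(y)\ge\theta$.

It remains to bound the probability of failure. Let $(x_*,y_*)$ maximize $p(x)p(y)\|x-y\|^{2q}$, let $m_*$ be the maximum, and put $z_*=x_*-y_*$. Nonzero values of $Z$ have norm at least $1$, so
\[
m_*\ge\E\|Z\|^{2q}/k^2\ge\E\|Z\|^2/k^2\ge\delta^2/(8N^2).
\]
With probability at least $1-k^{-8}$, some hint satisfies \eqref{eq:hint} for $z_*$. For this hint, the pair $(x_*,y_*)$ contributes $m_*H(\bar z_*)\ge2\kappa$ to $\E H(Z)$. A pair whose difference $z\ne0$ has $|\ip{\bar z}{\bar z_*}|\le1/\lambda$ contributes at most $m_*H(\bar z_*)/k^2$. Pairs with $z=0$ contribute nothing. The remaining pairs include $(x_*,y_*)$, so they account for at least half of $\E H(Z)$. Each of them has $|\ip z{\bar z_*}|\ge\Delta/\lambda=r$. As $r\ge2$ by \eqref{eq:sep},
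\[
\bar z_*^\top\Sigma\,\bar z_*\ge\Big(\frac{r^2}2-\frac{r^2}4\Big)\E H(Z)\ge2\kappa .
\]
The estimate of $\Sigma$ thus has an eigenvalue of at least $\kappa$, and the procedure does not fail.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:localizer}]
The case $U=\{0\}$ is trivial. Otherwise, the bandwidth of \eqref{eq:localizer} is
\[
\tau=\frac{80qn}h=\cO\bigg(\frac{\lambda b^2(\log(1/\eta)+q)}\Delta\bigg)=\cO\bigg(\frac{\lambda b^2q^2\log N}\Delta\bigg),
\]
which is at most $1/(4q)$ by \eqref{eq:sep}. Given an atom $x$, let $a_j$ be an integer nearest to $\ip{g_j}x$. Each window is $(4n/h)$-Lipschitz, so $W_a(x)\ge1-\tau/2\ge1/2$.

Now let $x,y$ be atoms with $\|\Pi_U(x-y)\|\ge\rho$. By Lemma~\ref{lm:basic}(5), each event $|\ip{g_j}{x-y}|<2h$ has probability at most $2hb/\rho=1/(4b)$. The probability that at least $10q$ of these events occur is at most $2^{20q}(4b)^{-10q}=b^{-10q}\le k^{-10}$. If the $j$-th event does not occur, then for any $a_j$ one of $|\ip{g_j}x-a_j|$ and $|\ip{g_j}y-a_j|$ is at least $h$. So with probability at least $1-k^{-10}$, every $a$ satisfies $W_a(x)W_a(y)\le4^{-10qn}\le\eta^2$. A union bound over pairs of atoms finishes the proof.
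\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:isolate}]
Let $\zeta_1=\eta\zeta_0/4$. Each filter $WV$ in Algorithm~\ref{alg:search} is a product of at most $q$ localizers, and hence a $(1/4,1)$-filter. We apply Lemma~\ref{lm:basic}(2) directly to this product, and obtain a $(1/4,\eta\zeta_0/2)$-oracle for $WVp$. We arrange that all simulated calls are correct, except with probability $N^{-3}$. There are $(2N+1)^{\cO(q^2)}$ calls to \search, so the total time is $N^{\cO(q^2)}$.

The procedure \probe{} is only run when the estimated mass is at least $\eta$. By Lemma~\ref{lm:basic}(3), it then receives a $(1/4,\zeta_0)$-oracle. By Lemma~\ref{lm:probe}, every point that is output is within $\delta$ of an atom of $p$. It suffices to show that one run of $\search(1,0)$ outputs a point with probability at least $1/2$.

Put $\vartheta=\theta/(8k)$, so that $\eta=\vartheta^q/2$. Call a pair $(V,j)$ \emph{good} if
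\[
|Vp|\ge\vartheta^j\qquad\text{and}\qquad\#\{x:p(x)>0,\ V(x)>\eta\}\le k/b^j .
\]
The pair $(1,0)$ is good. No pair with $j=q$ is good, since the second condition would give $|Vp|\le\eta<\vartheta^q$. Consider a call with a good pair $(V,j)$, $j\le q-1$. Suppose that its families are valid, that \probe{} does not fail in it, and that it outputs no point. We show that $(WV,j+1)$ is good for some member $W$ of any valid family for the final subspace.

\emph{Step 1: the loop finds separated pairs.} Let $M=|Vp|$, and let $U_l$ be the subspace after $l$ iterations. Some atom has weight at least $M/k$ under $Vp$. By Lemma~\ref{lm:localizer}, each family therefore contains a member with $|WVp|\ge M/(2k)$. We have $M/(4k)\ge4\eta$, and masses are estimated to within $\eta/2$. So the call is not ended in line~3, and the selected $W$ has $|WVp|\ge M/(4k)$. By Lemma~\ref{lm:probe}, the direction found in iteration $l$ separates two atoms $x_l,y_l$, each of weight at least $\theta M/(4k)=2\vartheta M>\eta$ under $WVp$. In particular $W(x_l),W(y_l)>\eta$. With $z_l=x_l-y_l$, validity and Lemma~\ref{lm:probe} give
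\begin{equation}\label{eq:pairs}
\|\Pi_{U_{l-1}}z_l\|<\rho,\qquad \|\Pi_{U_l}z_l\|>r/2=9\rho .
\end{equation}

\emph{Step 2: many atoms are far apart in the final subspace.} Let $U=U_{b^2}$. Among the atoms $x_l,y_l$, $l\in[b^2]$, choose a maximal subset $P$ whose projections onto $U$ are at pairwise distance at least $2\rho$. Assign each $x_l$ and each $y_l$ to a point of $P$ at projected distance less than $2\rho$. Suppose that $|P|<b$. Then there are $l<l'$ such that $(x_l,y_l)$ and $(x_{l'},y_{l'})$ are assigned to the same ordered pair, and so $\|\Pi_U(z_l-z_{l'})\|<8\rho$. Since $U_l\subseteq U_{l'-1}\subseteq U$,
\[
\|\Pi_{U_l}z_l\|\le\|\Pi_{U_{l'-1}}z_{l'}\|+\|\Pi_U(z_l-z_{l'})\|<9\rho,
\]
which contradicts \eqref{eq:pairs}. Hence $|P|\ge b$.

\emph{Step 3: one neighborhood has few atoms.} Take a valid family for $U$. For each $x\in P$, choose a member $W^x$ with $W^x(x)\ge1/2$. The sets of atoms $\{W^x>\eta\}$ are disjoint, because a common atom would put two points of $P$ at projected distance less than $2\rho$. One of these sets contains at most a $1/b$ fraction of the atoms with $V>\eta$. For the corresponding $x$ we also have $|W^xVp|\ge V(x)p(x)/2\ge\vartheta M$. Thus $(W^xV,j+1)$ is good.

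Valid families exist by Lemma~\ref{lm:localizer}, and no pair is good at depth $q$. So if we follow good calls from the root, a point is output by depth $q-1$, unless a family on this path is invalid or \probe{} fails on it. The path involves at most $q(b^2+1)\le6k^3$ families and at most as many runs of \probe, each with fresh randomness. The probability of such an event is at most $12k^{-5}<1/2$.
\end{proof}

\subsection{Proofs for super-resolution}

\begin{proof}[Proof of Theorem~\ref{thm:peel}]
Since $\delta\le N^{-q}$ and $\zeta_1=N^{-\cO(q^2)}$, there is an integer $n_0=\cO(q)$ with $\delta^{n_0}\le\zeta_1/(8N)$. We maintain the invariant that the points of $S$ are within $\delta$ of distinct atoms, which we call \emph{found}. Then $S$ is $\Delta/2$-separated, and Lemma~\ref{lm:interp} applies.

The function $G$ in \eqref{eq:mask} is a $(2s_0,d/s_0^2)$-filter. By Lemma~\ref{lm:basic}(1), $M_S^{n_0}$ is a $(\tau,A)$-filter with $A=N^{\cO(q^2)}$ and
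\[
\tau=2n_0(\tau_L+s_0)=\cO(bq^3\log k/\Delta)+2N^{-2}\le1/2,
\]
where we used \eqref{eq:sep}. In particular $\tau_L\le1$. Also, $\|z\|^2/2\le G(z)\le\|z\|^2$ whenever $\|z\|\le3N$.

Let $x$ be an atom that is not found. Then $2\le\|x-y\|\le3N$ for all $y\in S$, so $G(x-y)\ge1$. The numbers $1-\sum_yL_y(x)$ and $L_y(x)$, $y\in S$, sum to $1$, and there are at most $k+1$ of them. The Cauchy--Schwarz inequality gives $M_S(x)\ge1$.

Now let $x$ be a found atom, within $\delta$ of $y_0\in S$. Each $L_y$ is bounded by $Q$ and is $Q$-Lipschitz. Hence $|1-\sum_yL_y(x)|\le kQ\delta$, and $|L_y(x)|\le Q\delta$ for $y\ne y_0$. Moreover $G(x-y_0)\le\delta^2$. By \eqref{eq:params},
\[
0\le M_S(x)\le(k+1)Q^2\delta^2\big(k^2+1+9kN^2\big)\le N^6Q^2\delta^2\le\delta .
\]

Let $\nu_S$ be the restriction of $M_S^{n_0}\nu$ to the atoms that are not found, and set $\zeta=\delta^{n_0}/(2A)=N^{-\cO(q^2)}$. Lemma~\ref{lm:basic}(2) gives a $(1/2,\delta^{n_0})$-oracle for $M_S^{n_0}\nu$. The found atoms carry mass at most $\delta^{n_0}$ under this measure, so the same oracle is a $(1/2,\zeta_1/(4N))$-oracle for $\nu_S$.

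If the estimated mass is below $1/(2N)$, then $|\nu_S|<1/N$. Since $M_S\ge1$ at the atoms that are not found, every atom of weight at least $1/N$ is found. Otherwise $|\nu_S|>0$, and Lemma~\ref{lm:basic}(3) shows that \isolate{} receives a $(1/2,\zeta_1)$-oracle for $\nu_S/|\nu_S|$. By Lemma~\ref{lm:isolate}, it outputs a point within $\delta$ of a new atom, which preserves the invariant. There are at most $k\le N$ rounds. Allowing probability $N^{-2}$ for an incorrect simulated call, the total failure probability is at most $3N^{-2}\le1/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gauss}]
Write $u_l=\bar g_l$ with independent standard Gaussian vectors $g_l$. Fix $z$, and condition on $\ip{g_l}{\bar z}\in[4,5]$ for all $l$. This event has probability at least $2^{-15q}$. The components $g_l^\perp$ orthogonal to $z$ remain independent standard Gaussians.

If $|\ip{\bar y}{\bar z}|\le1/5$, then conditionally $\E\ip{g_l}{\bar y}^2\le2$, and so $\E[H(\bar y)/H(\bar z)]\le8^{-q}\le k^{-6}$. By Markov's inequality and a union bound over $y$, the second condition in \eqref{eq:hint} fails with probability at most $k^{-2}\le1/4$. With probability at least $3/4$ we also have $\|g_l^\perp\|^2\le4qd$ for all $l$. In that case $\ip{u_l}{\bar z}^2\ge16/(25+4qd)\ge N^{-2}$, since $q,d\le N$. Thus \eqref{eq:hint} holds with probability at least $2^{-15q}/2\ge N^{-5q}$.
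\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_1,\dots,v_n$ be orthonormal, and let $\nu$ be uniform on the $k$ points $\Delta\sum_lj_lv_l$ with integers $|j_l|\le m/2$. Let $\sigma$ give such a point the weight $\prod_l(-1)^{j_l}2^{-m}\binom m{m/2+j_l}$. By the binomial theorem, $\sigma$ has total variation $1$ and total mass $0$, and
\[
\widehat\sigma(t)=\prod_{l=1}^n\sin^m(\Delta\ip t{v_l}/2).
\]
Its weight at the origin is $\sigma_0\ge1/k$. Its other weights have modulus at most $\sigma_0m/(m+2)$. Hence $\nu'=\nu-\sigma/(k\sigma_0)$ is a probability measure with no atom at the origin, and its other weights are at least $2/(k(m+2))\ge k^{-2}$. Moreover,
\[
|\widehat\nu(t)-\widehat{\nu'}(t)|\le|\widehat\sigma(t)|\le\prod_{l=1}^n|\Delta\ip t{v_l}/2|^m .
\]
For $\|t\|\le1$, the AM--GM inequality bounds the right side by $(\Delta/(2\sqrt n))^{mn}$. This proves the first part.

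Let $n=1$ and let $v_1$ be uniform on the sphere. For $\|t\|\le1$, the standard bound on spherical caps \cite{Ball97} gives $\Prob(|\ip t{v_1}|>1/\Delta)\le2e^{-d/(2\Delta^2)}$. When $|\ip t{v_1}|\le1/\Delta$ we have $|\widehat\sigma(t)|\le2^{-m}=2^{1-k}$. A union bound over unit vectors spanning the $J$ lines proves the second part. For the last statement, take the measure $\sigma$. Apply the same union bound to the $J$ queries that the algorithm makes when all answers are zero, which are independent of $v_1$.
\end{proof}

\subsection{Proofs for mixtures}

We rescale so that $R=1/2$, and write $\nu=\sum_iw_i\delta_{\mu_i}$. Let $g$ be a uniform unit vector. By Lemma~\ref{lm:basic}(5), any fixed $x$ with $\|x\|>\sqrt d$ has $|\ip gx|>R$ with probability at least $1/2$. Averaging Assumption~\ref{as:quantile} over $g$ therefore gives
\begin{equation}\label{eq:norm}
\Prob(\|\txi\|\le\sqrt d)\ge1/2 .
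\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:sample}]
A zero difference is normalized arbitrarily. Fix $z=\mu_i-\mu_j$. If the $l$-th pair of samples has labels $(i,j)$, its difference is $z+\txi_l$, where $\txi_l$ is a copy of $\txi$. Condition on the event that all $q$ pairs have these labels and satisfy $\|\txi_l\|\le\sqrt d$ and $\ip{\txi_l}z\ge0$. By \eqref{eq:norm} and the symmetry of $\txi$, this event has probability at least $(w^2/4)^q$. The vectors $\txi_l$ remain independent.

On this event $\ip{z+\txi_l}{\bar z}\ge\|z\|$, so $\ip{u_l}{\bar z}\ge\|z\|/(\|z\|+\sqrt d)\ge1/N$. This gives the first condition in \eqref{eq:hint}.

Let $|\ip{\bar y}{\bar z}|\le1/\lambda$. The conditioning increases $\E|\ip{\txi_l}{\bar y}|^\alpha$ by a factor of at most $4$, so this moment is at most $1$. Since $\alpha\le1$ and $\|z\|\ge\lambda$,
\[
\E|\ip{z+\txi_l}{\bar y}|^\alpha\le(\|z\|/\lambda)^\alpha+1\le2(\|z\|/\lambda)^\alpha .
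\]
By independence, $\E[(H(\bar y)/H(\bar z))^{\alpha/2}]\le(2\lambda^{-\alpha})^q=k^{-4}$. Markov's inequality gives $\Prob(H(\bar y)>H(\bar z)/k^2)\le k^{\alpha-4}\le k^{-3}$. After a union bound over $y$, the second condition holds with conditional probability at least $1/2$. Finally, $(w^2/4)^q/2\ge N^{-5q}$.
\end{proof}

The next lemma removes the need for a bound on the centers.

\begin{lemma}\label{lm:anchor}
Let Assumptions~\ref{as:mix} and~\ref{as:quantile} hold with $R=1/2$.
\begin{enumerate}
\item A call to a $(2,\zeta)$-oracle for $\nu$ can be simulated, with failure probability $\beta$, from $\cO(\zeta^{-2}\log(2/\beta))$ fresh samples.
\item Let $c\in\R^d$, let $n\ge1$ be an integer, and let $D\ge8nd^2$. There is a nonnegative measure $\nu_c$ of mass at most $1$, supported on those points $\mu_i-c$ that lie in $B(0,D)$, such that $\nu_c(\mu_i-c)\ge w/2$ whenever $\|\mu_i-c\|\le\sqrt d$. A call to a $(1,2\cdot4^{-n})$-oracle for $\nu_c$ can be simulated, with failure probability $\beta$, in time $\poly(d,4^n,\log(2/\beta))$.
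\end{enumerate}
\end{lemma}

\begin{proof}
For $\|t\|\le2$, the denominator in \eqref{eq:deconv} is at least $\frac34\cos1-\frac14>\frac17$. The first part follows by applying Hoeffding's inequality to the numerator and the denominator.

For the second part, let $W(x)=\prod_{j=1}^d\psi_{D/\sqrt d,\,n}(x_j-c_j)$. This is a $(\tau,1)$-filter with $\tau=4nd^{3/2}/D\le1/(2\sqrt d)$. Since $W(c)=1$, it follows that $W\ge1/2$ on $B(c,\sqrt d)$. Outside $B(c,D)$ some coordinate has $|x_j-c_j|\ge D/\sqrt d$, so $W\le4^{-n}$ there. Let $\nu_c$ be the restriction of $W\nu$ to $B(c,D)$, translated by $-c$. Estimate the transform of $W\nu$ to within $4^{-n}$ by Lemma~\ref{lm:basic}(2), and multiply by $e^{-\im\ip tc}$. The atoms outside the ball add an error of at most $4^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:arbitrary} and~\ref{thm:moment}]
For Theorem~\ref{thm:arbitrary}, take $q=2\lceil\log_2k\rceil$, $\lambda=5$ and the hints of Lemma~\ref{lm:gauss}. Then $\lambda b^2=20$. For Theorem~\ref{thm:moment} we may assume $q\le2\lceil\log_2k\rceil$, since larger values are covered by Theorem~\ref{thm:arbitrary}. We take $\lambda$ and the hints from Lemma~\ref{lm:sample}, so that $\lambda b^2\le4\cdot2^{1/\alpha}k^{6/(\alpha q)}$. In both cases the hypothesis gives, after rescaling,
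\begin{equation}\label{eq:sep2}
\Delta\ge C'\lambda b^2q^3\log(1/(w\epsilon)),
\end{equation}
where $C'$ can be made as large as we wish. Note that $2\le k\le1/w$.

An \emph{anchor set} consists of $J=\lceil(2/w)\log(8k/\epsilon)\rceil$ independent copies of $X-\xi'$. By \eqref{eq:norm}, with probability at least $1-\epsilon/8$, every center is within $\sqrt d$ of an anchor.

\emph{Step 1: reducing the dimension.} We may assume $d>k$, since otherwise this step can be skipped. Draw an anchor set. Put $D=(d/(w\epsilon))^{c_2}$ and $n=\lceil6\log_2D\rceil$. For a large absolute constant $c_2$, we have $D\ge8nd^2$. For each anchor $c$, estimate $A_c=\int xx^\top d\nu_c(x)$ by Lemma~\ref{lm:anchor}(2) and Lemma~\ref{lm:basic}(4) with $s=D^{-4}$. Each entry has error at most $4D^{-4}$. The error in operator norm is thus at most $e=w\epsilon^2/64$, again for large $c_2$.

Let $E_c$ be the span of the top $k$ eigenvectors of the estimate. Since $A_c$ has rank at most $k$, all other eigenvalues of the estimate are at most $e$. Hence $u^\top A_cu\le2e$ for every unit vector $u\perp E_c$. If $\|\mu_i-c\|\le\sqrt d$, this gives $(w/2)\ip u{\mu_i-c}^2\le2e$. So $\mu_i-c$ is within $\epsilon/4$ of $E_c$.

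Let $E$ be the span of all anchors and all spaces $E_c$. It has dimension $d'\le(k+1)J$, and every center is within $\epsilon/4$ of it. This step takes time $\poly(d/(w\epsilon))$. From now on we use fresh samples projected onto $E$. The projected noise satisfies the same assumptions, and the projected centers are $(\Delta-1)$-separated. In the next two steps, ``centers'' and $\nu$ refer to the projected mixture.

\emph{Step 2: finding the centers.} Let $N=\lceil(w\epsilon)^{-c_3}\rceil$, and let $\zeta$ be as in Theorem~\ref{thm:peel}. Choose $n=\cO(q^2\log N)=\cO(\log^3N)$ with $2\cdot4^{-n}\le\zeta$. For a large absolute constant $c_3$,
\[
N\ge\max\{16,\ 8nd'^2,\ 4J/\epsilon\}.
\]
In particular $N\ge2/w\ge k$. Draw a new anchor set in $E$. For each anchor $c$, apply Lemma~\ref{lm:anchor}(2) with $D=N$. By \eqref{eq:sep2} with large $C'$, the measure $\nu_c$ satisfies Assumption~\ref{as:sr} with separation $\Delta-1$. Assumption~\ref{as:hint} holds by Lemma~\ref{lm:gauss} or Lemma~\ref{lm:sample}. Run \peel{} on $\nu_c$ and translate its output by $c$.

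By Theorem~\ref{thm:peel}, all $J$ runs succeed with probability at least $1-J/N\ge1-\epsilon/4$. Every returned point is then within $\delta$ of a center. Every center has weight at least $w/2\ge1/N$ in some $\nu_c$, so it is within $\delta$ of a returned point. A maximal $1$-separated subset $S$ of the returned points therefore has exactly one point for each center. Its distance from the corresponding center before projection is at most $\delta+\epsilon/4\le\epsilon/2=\epsilon R$.

\emph{Step 3: finding the weights.} Apply Lemma~\ref{lm:interp} to $S$; that lemma does not require $S$ to be bounded. Suppose $y\in S$ estimates the $i$-th center. Since $L_y$ is $Q$-Lipschitz, we have $|\int L_y\,d\nu-w_i|\le Q\delta\le1/N\le\epsilon/4$. By Lemma~\ref{lm:anchor}(1) and Lemma~\ref{lm:basic}(2), this integral can be estimated to within $\epsilon/2$ in time $N^{\cO(q)}$.

The two anchor sets fail with total probability at most $\epsilon/4$, and we allow probability $\epsilon/4$ for incorrect simulated calls. The overall failure probability is thus less than $\epsilon$. The total time, including the projection of the samples, is $\poly(d)N^{\cO(q^2)}=\poly(d)(w\epsilon)^{-\cO(q^2)}$, and this also bounds the number of samples.
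\end{proof}

\end{document}
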